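\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\Z}{\mathcal Z}
\newcommand{\C}{\mathcal C_N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hnull}{\textnormal{H}_0}
\newcommand{\Hone}{\textnormal{H}_{1,\mathcal P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\title{Limit laws for linear multi-rank statistics through a single swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
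Two-sample linear rank statistics are asymptotically normal under local alternatives, with a shift given by the covariance between their weight and the score of the model. This is the main theorem behind Erdmann-Pham's efficient multivariate tests. Its usual proofs settle the null hypothesis first, and then change measure by means of local asymptotic normality, contiguity and Le Cam's third lemma. We give a proof that needs none of these. Swapping one observation between the samples yields a finite-sample inequality that holds for every pair of distributions. It reduces the null and the alternative, at once, to the central limit theorem for bounded independent summands. The argument covers vector-valued, unbounded and data-driven weights, ranks defined by optimal transport or by nested sorting, and some alternatives that are not contiguous.
\end{abstract}

\section*{Introduction}

Given independent i.i.d.\ samples $X_1,\dots,X_k\sim F$ and $Y_1,\dots,Y_n\sim G$, with $N=k+n$, a linear rank test of $\Hnull: F=G$ sums a weight $w\in\R^m$ over the normalized ranks of the $Y_j$ in the pooled sample. Erdmann-Pham \cite{EP22} shows how to choose $w$ so that such a test matches the likelihood ratio test of a model $\mathcal P=\{p_\theta\}$. The efficiency results of that paper rest on its Theorem~1: if $k/N\to\alpha$ and $\mathcal P$ is differentiable in quadratic mean with score $z_0$, then the statistic $T^w_{k,n}$ satisfies
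\begin{equation}
T^w_{k,n}\xrightarrow{\Hnull}\mathcal N\big(0,\alpha(1-\alpha)H_w\big),\qquad
T^w_{k,n}\xrightarrow{\Hone}\mathcal N\big(\alpha(1-\alpha)H_{w,z_0\circ P_0^{-1}}\theta,\ \alpha(1-\alpha)H_w\big).
\label{eq:main}
\end{equation}
Here $\int w=0$, $H_{w_1,w_2}=\int w_1\otimes w_2$, $H_w=H_{w,w}$, $P_0$ is the distribution function of $p_0$, and $\Hone$ stands for $X\sim p_0$, $Y\sim p_{\theta/\sqrt N}$. Theorems~5 and~6 of \cite{EP22} carry \eqref{eq:main} over to two kinds of ranks on $\R^p$.

For univariate data, results of this type go back to Chernoff and Savage \cite{CS58} and H\'ajek \cite{Haj61,Haj62}. The simplest proof we know of is H\'ajek's, as presented in \cite[Chapters 6, 7 and 13]{vdV98}. It has four steps:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item approximate the statistic under $\Hnull$ by a sum of independent terms;
\item expand the log-likelihood ratio (local asymptotic normality);
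\item deduce contiguity from Le Cam's first lemma;
\item compute the limit under the alternative from Le Cam's third lemma.
\end{enumerate}
The same route is taken for optimal transport ranks in \cite{HHH20,DBS21}. The proof in \cite{EP22} keeps (b)--(d), and replaces (a) by the central limit theorem for sampling without replacement, applied to a random population. Steps (b)--(d) are there because the variance formula behind (a) requires exchangeable data, and so is available only under $\Hnull$.

We replace that formula by an inequality, Lemma~\ref{lem:swap}, whose proof is about as short and which holds for all $F$ and $G$. Step (a) can then be carried out under the alternative itself, and (b)--(d) disappear. The complete proof of \eqref{eq:main} consists of Lemma~\ref{lem:swap}, Theorem~\ref{thm:main} and Corollary~\ref{cor:univariate}. The only substantial result it quotes is the central limit theorem for bounded summands. The later sections treat the multivariate ranks, and show that two conditions on $w$ which we add to the statement in \cite{EP22} are necessary for it to be true.

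Several ideas are borrowed. The approximation by independent sums is H\'ajek's. Closest to our plan is \cite{Haj68}, which also approximates the weight and bounds the remainder directly under the alternative. The variance inequality used there concerns monotone weights and relies on the order of the real line, while ours needs neither. Turning a moment into an increment by a transposition is Stein's method of exchangeable pairs \cite{Ste86}, here in a form close to \cite{Cha07}. What we add is that the pair need not be exchangeable: the defect is controlled by the Hellinger distance between $F$ and $G$, and is of exactly the right order. We have not found the resulting inequality in the literature.

\section*{Linear rank statistics as averages over swaps}

Let $F$ and $G$ have densities $f$ and $g$ on $\R^p$, put $h=\|\sqrt f-\sqrt g\|_2$, and let $\Z$ be the pooled sample, regarded as an unordered set. A \emph{scoring rule} $d$ attaches to each $z\in\Z$ a vector $d(z)\in\R^m$, which may depend measurably on both $z$ and $\Z$. With $\bar d$ the mean of $d$ over $\Z$, define
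\[
T[d]=\frac1{\sqrt N}\sum_{j=1}^n\big(d(Y_j)-\bar d\,\big)
=\frac{kn}{N^{3/2}}\bigg(\frac1n\sum_{j=1}^n d(Y_j)-\frac1k\sum_{i=1}^k d(X_i)\bigg),
\qquad
\|d\|_N^2=\E\,\frac1N\sum_{z\in\Z}|d(z)|^2 .
\]
Thus $T[d]$ is linear in $d$, and is a multiple of the average of the differences $d(Y_j)-d(X_i)$. Swapping $X_i$ with $Y_j$ reverses the sign of such a difference, but hardly moves $T[d]$ or the joint density. This forces cancellation.

\begin{lemma}\label{lem:swap}
For all $k,n\geq1$, all densities $f,g$, and every scoring rule with $\|d\|_N<\infty$,
\[
\E\min\big(|T[d]|,\,|T[d]|^2\big)\le\tfrac12\|d\|_N^2+\sqrt N\,h\,\|d\|_N .
\]
\end{lemma}

\begin{proof}
Write $T=T[d]$, $\Delta=d(Y_1)-d(X_1)$, $\sigma^2=\E|\Delta|^2$ and $\lambda=kn/N^2\le1/4$. The projection $\psi(x)=x/\max(1,|x|)$ onto the unit ball is $1$-Lipschitz, and symmetry within each sample gives
\[
\E\min(|T|,|T|^2)=\E\langle T,\psi(T)\rangle=\lambda\sqrt N\;\E\langle\Delta,\psi(T)\rangle .
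\]
Let $r$ be the square root of the joint density of the data, and let a prime denote the swap of $X_1$ and $Y_1$. The swap preserves $\Z$ and Lebesgue measure. Hence $\Delta'=-\Delta$, $T'=T-\Delta/\sqrt N$, and $\|r-r'\|_2=\|\sqrt f\otimes\sqrt g-\sqrt g\otimes\sqrt f\|_2\le2h$. Computing the last expectation once before and once after the swap,
\begin{align*}
2\,\E\langle\Delta,\psi(T)\rangle
&=\int\langle\Delta,\psi(T)\rangle\,r^2-\int\langle\Delta,\psi(T')\rangle\,r'^2\\
&=\int\langle\Delta,\psi(T)-\psi(T')\rangle\,r^2+\int\langle\Delta,\psi(T')\rangle\,(r+r')(r-r')
\ \le\ \frac{\sigma^2}{\sqrt N}+2\sigma\cdot2h,
\end{align*}
by Cauchy--Schwarz and $\|\Delta r\|_2=\|\Delta r'\|_2=\sigma$. Finally, $\lambda|\Delta|^2\le\frac kN|d(X_1)|^2+\frac nN|d(Y_1)|^2$ by Cauchy--Schwarz, so $\lambda\sigma^2\le\|d\|_N^2$. The claim follows, as $2\sqrt\lambda\le1$.
\end{proof}

Local alternatives keep $\sqrt N\,h$ bounded. Under them, a scoring rule that is small in mean square therefore gives a statistic that is small in probability.

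\section*{Limit laws for multivariate parameter spaces}

Let $\C$ be a list of $N$ points in $[0,1]^p$ whose empirical measure converges weakly to the uniform law. A \emph{rank map} is a bijection $R_N:\Z\to\C$ determined by $\Z$. For a weight $w:[0,1]^p\to\R^m$, set
\[
T^w_{k,n}=T[w\circ R_N]=\frac1{\sqrt N}\sum_{j=1}^n\big(w(R_N(Y_j))-\bar w\big),\qquad \bar w=\frac1N\sum_{c\in\C}w(c).
\]
We keep $f$ fixed, let $g$ vary with $N$, and make one assumption each on the alternative, the weight and the ranks.
\begin{enumerate}[itemsep=2pt]
\item[(A)] $\sqrt N\,h$ is bounded, and $\sqrt N(g-f)\to sf$ in $L^1$ for some $s\in L^2(F)$.
\item[(W)] $w$ is continuous almost everywhere, and $N^{-1}\sum_{c\in\C}|w(c)|^2\to\int|w|^2<\infty$.
\item[(R)] $\|R_N-R\|_N\to0$ for some $R:\R^p\to[0,1]^p$ that pushes $F$ to the uniform law.
\end{enumerate}
The null hypothesis is the case $g=f$, $s=0$. Condition (R) is verified below for each of the rank maps in \cite{EP22}.

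\begin{theorem}\label{thm:main}
If $k/N\to\alpha$ and \textnormal{(A), (W), (R)} hold, then $T^w_{k,n}$ converges in law to
\[
\mathcal N_w=\mathcal N\Big(\alpha(1-\alpha)\int(w\circ R)\,s\,\mathrm dF,\ \ \alpha(1-\alpha)\Cov_F(w\circ R)\Big).
\]
\end{theorem}

\begin{proof}
Take a continuous $v:[0,1]^p\to\R^m$, and split
\begin{equation}
T^w_{k,n}=T[v\circ R]+T[d],\qquad d=(w-v)\circ R_N+(v\circ R_N-v\circ R).
\label{eq:split}
\end{equation}
The first term is a sum of $N$ independent vectors of norm at most $\|v\|_\infty/\sqrt N$. Its mean and covariance are
\[
\frac{kn}{N^2}\int(v\circ R)\,\sqrt N(g-f)
\qquad\text{and}\qquad
\frac{kn}{N^2}\Big(\frac kN\Cov_G(v\circ R)+\frac nN\Cov_F(v\circ R)\Big).
\]
By (A) these converge to the mean and covariance of $\mathcal N_v$. So $T[v\circ R]\to\mathcal N_v$ by Lindeberg's central limit theorem.

For the second term, $\|v\circ R_N-v\circ R\|_N\to0$ by (R) and the uniform continuity of $v$. Also,
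\[
\|(w-v)\circ R_N\|_N^2=\frac1N\sum_{c\in\C}|w(c)-v(c)|^2\longrightarrow\int|w-v|^2,
\]
as one sees by expanding the square: by (W), the cross term $\langle w,v\rangle$ is almost everywhere continuous and has bounded second moments on $\C$, so its averages converge. Hence
\begin{equation}
\limsup_N\|d\|_N\le\|w-v\|_2 .
\label{eq:small}
\end{equation}
Now let $v\to w$ in $L^2$. Then $\mathcal N_v\to\mathcal N_w$, while \eqref{eq:small} and Lemma~\ref{lem:swap} give $\limsup_N\P(|T[d]|>\varepsilon)\to0$ for every $\varepsilon>0$. The characteristic functions of $T^w_{k,n}$ therefore converge to that of $\mathcal N_w$.
\end{proof}

Theorem~1 of \cite{EP22} is the case of ordinary ranks.

\begin{corollary}\label{cor:univariate}
Let $p=1$, let $R_N$ be the empirical distribution function of $\Z$, and let $w$ satisfy \textnormal{(W)} and $\int w=0$. If $k/N\to\alpha$ and $\mathcal P$ is differentiable in quadratic mean at $0$ with score $z_0\in L^2(P_0)$, then \eqref{eq:main} holds.
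\end{corollary}

\begin{proof}
Put $f=p_0$, $g=p_{\theta/\sqrt N}$ and $s=\langle z_0,\theta\rangle$. Differentiability in quadratic mean gives $\sqrt N(\sqrt g-\sqrt f)\to\frac12s\sqrt f$ in $L^2$. Multiplying by $\sqrt g+\sqrt f\to2\sqrt f$ yields (A). Given an observation $Z$, its rank $R_N(Z)$ is an average of $N$ independent indicators, and its mean is within $N^{-1}+\|g-f\|_1$ of $P_0(Z)$. So (R) holds with $R=P_0$. Theorem~\ref{thm:main} applies, and the substitution $u=P_0(z)$ turns $\mathcal N_w$ into \eqref{eq:main}.
\end{proof}

\begin{remark}
We centre by $\bar w$ and assume (W), whereas \cite{EP22} works with the uncentred sum. The two statistics are asymptotically equal when $\sqrt N\,\bar w\to0$. Theorem~\ref{thm:necessary} shows that the uncentred claim is false unless this condition and (W) both hold. Condition (W) is automatic if $w$ is continuous on $[0,1]^p$, as it is in Theorems~5 and~6 of \cite{EP22}. For ordinary ranks it also holds if $w$ is continuous and square-integrable on $(0,1)$, with components that are monotone near $0$ and near $1$, whatever finite value is assigned to $w(1)$.
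\end{remark}

Since Lemma~\ref{lem:swap} lets the scoring rule depend on $\Z$, estimated weights need no new argument.

\begin{corollary}\label{cor:adaptive}
In the setting of Theorem~\ref{thm:main}, let $\hat w$ be a weight computed from $\Z$ such that
\begin{equation}
D_N=\frac1N\sum_{c\in\C}|\hat w(c)-w(c)|^2\to0\quad\text{in probability.}
\label{eq:adaptive}
\end{equation}
Then $T^{\hat w}_{k,n}\to\mathcal N_w$. Under $\Hnull$, the law of $T^{\hat w}_{k,n}$ given $\Z$ depends only on $\hat w$.
\end{corollary}

\begin{proof}
The scoring rule $d=\mathbf 1\{D_N\le1\}\,(\hat w-w)\circ R_N$ has $\|d\|_N^2\le\E\min(D_N,1)\to0$. By Lemma~\ref{lem:swap}, $T^{\hat w}_{k,n}-T^w_{k,n}\to0$ in probability. Under $\Hnull$ and given $\Z$, the ranks of the $Y_j$ form a uniformly random $n$-subset of $\C$, which proves the last claim.
\end{proof}

\begin{remark}
Take $\hat w=w_{\hat\theta}$ and $w=w_{\theta^*}$, where $w_\vartheta=z_\vartheta\circ P_\vartheta^{-1}$ and the pooled maximum likelihood estimate $\hat\theta$ tends to $\theta^*$. Corollary~\ref{cor:adaptive} then gives the limit laws in Theorems~2 and~3 of \cite{EP22}; for the latter, $f$ and $s$ come from the true model. The proofs there appeal to the continuous mapping theorem, and so presuppose continuity of $\vartheta\mapsto w_\vartheta$. Condition \eqref{eq:adaptive} makes this explicit. It holds, for instance, if $|w_\vartheta-w|\le\varepsilon(\vartheta)W$, where $W$ satisfies (W) and $\varepsilon(\vartheta)\to0$ as $\vartheta\to\theta^*$.
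\end{remark}

\section*{Limit laws for multivariate sample spaces}

Nothing in Theorem~\ref{thm:main} depends on the dimension, so only (R) remains to be checked. This is a law of large numbers for the ranks. Every proof of the multivariate statements needs one in order to identify the shift, and \cite{EP22} uses it without proof. To include fixed alternatives, we assume in this section only that
\[
\mu_N=\tfrac kN f+\tfrac nN g\longrightarrow\mu\quad\text{in }L^1 .
\]
Under (A) the limit is $\mu=f$. Let $\zeta$ be a uniformly chosen point of $\Z$. It has density $\mu_N$, so $\E\phi(\zeta)\to\int\phi\,\mu$ for all bounded measurable $\phi$. As ranks are bounded, $\|R_N-R\|_N\to0$ is equivalent to $\E|R_N(\zeta)-R(\zeta)|\to0$.

The \emph{optimal transport ranks} are given by the bijection $R_N:\Z\to\C$ that minimizes $\sum_z|z-R_N(z)|^2$; its values are unique for almost every sample. Call a set of pairs $(z,u)$ cyclically monotone if no permutation of the $u_i$ increases $\sum_i\langle z_i,u_i\rangle$, for any finitely many of its pairs $(z_i,u_i)$. The population map is defined by McCann's theorem \cite{McC95}: exactly one coupling of $\mu$ and the uniform law has cyclically monotone support, and it is the law of $(Z,R(Z))$, $Z\sim\mu$, for an almost everywhere invertible gradient $R$ of a convex function. The next result is known for fixed $F$ and $G$ \cite{DS23,DBS21}, and we repeat the standard compactness argument.

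\begin{theorem}\label{thm:ot}
Optimal transport ranks satisfy $\|R_N-R\|_N\to0$.
\end{theorem}

\begin{proof}
Let $\pi_N$ be the empirical measure of the pairs $(z,R_N(z))$. By optimality its support is cyclically monotone. Its second marginal tends to the uniform law. Its first marginal tends weakly to $\mu$ in probability, by Chebyshev's inequality, and so almost surely along a subsequence of any given subsequence. Along it, $(\pi_N)$ is tight. Every limit point has cyclically monotone support, because each point of that support is a limit of points in the supports of the $\pi_N$. Hence $\pi_N$ converges to McCann's coupling. For bounded continuous $\rho:\R^p\to\R^p$, it follows that
\[
\E|R_N(\zeta)-R(\zeta)|\le\E\int|u-\rho(z)|\,\mathrm d\pi_N+\E|\rho(\zeta)-R(\zeta)|\longrightarrow2\int|R-\rho|\,\mu ,
\]
and the right side can be made arbitrarily small.
\end{proof}

The \emph{nested sorting ranks} of \cite{EP22} are defined for $N=a^p$. Start with $\Z$ as a single cell. At stage $j=1,\dots,p$, sort each cell by the $j$-th coordinate, and cut it into $a$ consecutive cells of equal size, numbered $0,\dots,a-1$. The $j$-th coordinate of $R_N(z)$ is $1/a$ times the number of the cell that $z$ enters at stage $j$. Each stage sorts lists of total length $N$, so the cost is $O(pN\log N)$. The population map is the Rosenblatt transform \cite{Ros52}, with coordinates $R_j(z)=M_j(z_j\mid z_{<j})$. Here $M_j(\cdot\mid z_{<j})$ is the conditional distribution function, under $\mu$, of the $j$-th coordinate given the earlier ones; we take a version that is continuous for every $z_{<j}$. This map pushes $\mu$ to the uniform law, and is inverted almost everywhere by successive conditional quantiles. No smoothness of $\mu$ is needed below. The union bound in the proof is of a kind familiar from data-driven histograms \cite{LN96}.

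\begin{theorem}\label{thm:sorting}
Nested sorting ranks satisfy $\|R_N-R\|_N\to0$.
\end{theorem}

\begin{proof}
Fix $j$, and let $\hat M$ be the empirical distribution function of the $j$-th coordinates in the stage-$(j-1)$ cell of $\zeta$. The $j$-th coordinate of $R_N(\zeta)$ is within $1/a$ of $\hat M(\zeta_j)$, so it suffices to show that $\E\sup_t|\hat M(t)-M_j(t\mid\zeta_{<j})|\to0$. By monotonicity, this supremum is at most the largest error on a finite grid $-\infty=t_0<\dots<t_L=\infty$, plus the largest increment of $M_j(\cdot\mid\zeta_{<j})$ between neighbouring grid points. By continuity and dominated convergence, the limiting mean of the latter is arbitrarily small for a suitable grid. We may therefore fix $t$.

Put $\phi(z)=M_j(t\mid z_{<j})$, and define $\phi_N$ in the same way from $\mu_N$. Let $\zeta'$ be a uniformly chosen point in the stage-$(j-1)$ cell of $\zeta$; it too has density $\mu_N$. Then
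\[
\E|\hat M(t)-\phi(\zeta)|\le\E\,\Xi+\int|\phi_N-\phi|\,\mu_N+\E|\phi(\zeta')-\phi(\zeta)|,
\qquad
\Xi=\frac1N\sum_B\Big|\sum_{z\in B}\big(\mathbf 1\{z_j\le t\}-\phi_N(z)\big)\Big| ,
\]
where $B$ runs over the cells of stage $j-1$, of which there are at most $N/a$. Each of the three terms tends to $0$.
\begin{enumerate}[label=(\alph*)]
\item Suppose first that $\Z$ is an i.i.d.\ sample from $\mu_N$. Given the first $j-1$ coordinates of all points, the cells are fixed, and the summands in $\Xi$ are independent, centred and confined to intervals of length $1$. Hoeffding's inequality \cite{Hoe63} and a union bound over one sign per cell give $\P(\Xi>\varepsilon)\le2^{N/a}e^{-2N\varepsilon^2}$. The actual $\Z$ is such a sample conditioned on exactly $n$ of its points coming from the component $g$. This event has probability at least $1/(N+1)$, since $n$ is the mode of the $\mathrm{Binomial}(N,n/N)$ law. Hence $\P(\Xi>\varepsilon)\le(N+1)2^{N/a}e^{-2N\varepsilon^2}\to0$, and $\Xi\le1$.

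\item The sign $\eta$ of $\phi_N-\phi$ depends only on $z_{<j}$. So the second term equals $\int\eta\,(\mathbf 1\{z_j\le t\}-\phi)(\mu_N-\mu)$, which is at most $\|\mu_N-\mu\|_1$.

\item For $i<j$, the points $\zeta$ and $\zeta'$ share a stage-$i$ cell. The $a$ cells cut from one parent at stage $i$ occupy disjoint intervals in coordinate $i$, and are equally likely to contain $\zeta$. Thus $\E|\arctan\zeta_i-\arctan\zeta_i'|\le\pi/a$. It follows that $\E|\tilde\phi(\zeta')-\tilde\phi(\zeta)|\to0$ for each continuous, compactly supported function $\tilde\phi$ of $z_{<j}$. The third term therefore has limit superior at most $2\int|\phi-\tilde\phi|\,\mu$, which can be made arbitrarily small. \qedhere
\end{enumerate}
\end{proof}

We obtain the limit laws of Theorems~5 and~6 of \cite{EP22}.

\begin{corollary}\label{cor:multivariate}
Corollary~\ref{cor:univariate} holds in every dimension $p$, for optimal transport and for nested sorting ranks, with $P_0$ read as the corresponding population map. Corollary~\ref{cor:adaptive} applies to both.
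\end{corollary}

\begin{proof}
Condition (A) follows as in Corollary~\ref{cor:univariate}, and (R) is Theorem~\ref{thm:ot} or~\ref{thm:sorting} with $\mu=p_0$. Apply Theorem~\ref{thm:main} and substitute $u=R(z)$.
\end{proof}

\section*{Considerations beyond the limit theorem}

\subsection*{Necessity of the conditions on the weight}

The statements in \cite{EP22} concern the uncentred sum $V=N^{-1/2}\sum_jw(R_N(Y_j))=T^w_{k,n}+n\bar w/\sqrt N$, and do not list (W). Taken literally, they can fail. For nested sorting with $p=2$ and $w(u)=u_1-1/2$, one has $\sqrt N\,\bar w=-1/2$, so the null limit of $V$ is not centred. For $p=1$, a continuous and square-integrable weight may have thin spikes with $w(1/j)=j$, and then $V$ is not even tight. The next result shows that, in the non-degenerate range $0<\alpha<1$, our theorems cover every weight for which the original claim is true. It is not used in any of the proofs above.

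\begin{theorem}\label{thm:necessary}
Let $0<\alpha<1$, and let $w$ be almost everywhere continuous and square-integrable with $\int w=0$. If $V\to\mathcal N(0,\alpha(1-\alpha)H_w)$ under $\Hnull$, then $\sqrt N\,\bar w\to0$ and \textnormal{(W)} holds.
\end{theorem}

\begin{proof}
We may treat each component separately, so let $m=1$. Put $\tau^2=N^{-1}\sum_c(w(c)-\bar w)^2$. Under $\Hnull$, $\sqrt N\,V$ is the sum of a sample drawn without replacement, so $\E V=n\bar w/\sqrt N$ and $\Var V=kn\tau^2/(N(N-1))$. A convex function of such a sum has no larger mean than under sampling with replacement \cite[Theorem 4]{Hoe63}. Since $N^{-1}\sum_c(w(c)-\bar w)^4\le N\tau^4$, this gives
\[
\E(V-\E V)^4\le N^{-2}\big(nN\tau^4+3n^2\tau^4\big)\le4\tau^4 .
\]
Hence $\E V^4\le C(\E V^2)^2$ for a constant $C$, and the Paley--Zygmund inequality yields $\P(V^2\ge\frac12\E V^2)\ge1/(4C)$. Tightness now bounds $\E V^2$, and with it $\E V^4$. So the mean and variance of $V$ converge to those of the limit, which means that $\sqrt N\,\bar w\to0$ and $\tau^2\to\int w^2$.
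\end{proof}

\subsection*{Fixed and non-contiguous alternatives}

The splitting \eqref{eq:split} also recovers the consistency criterion of \cite{DBS21}, quoted as Theorem~4 in \cite{EP22}, for all three rank maps. (Ordinary ranks are optimal transport ranks with $p=1$.)

\begin{corollary}
Let $f$ and $g$ be fixed, let $k/N\to\alpha\in(0,1)$, and let $R$ be the population map of $\mu=\alpha f+(1-\alpha)g$. If $w$ satisfies \textnormal{(W)} and $\int w=0$, then $T^w_{k,n}/\sqrt N\to(1-\alpha)\int w\circ R\,\mathrm dG$ in probability. The test is therefore consistent whenever this integral is nonzero.
\end{corollary}

\begin{proof}
In \eqref{eq:split}, the law of large numbers and $\alpha(g-f)=g-\mu$ give $T[v\circ R]/\sqrt N\to(1-\alpha)(\int v\circ R\,\mathrm dG-\int v)$. The triangle inequality gives $\E|T[d]|/\sqrt N\le\|d\|_N$, and \eqref{eq:small} holds by Theorems~\ref{thm:ot} and~\ref{thm:sorting}. Let $v\to w$ in $L^2$, noting that $(1-\alpha)g\le\mu$.
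\end{proof}

Finally, Theorem~\ref{thm:main} reaches alternatives to which Le Cam's third lemma does not apply.

\begin{example*}[Contamination outside the support]
Let $\nu$ be a density carried by $\{p_0=0\}$, and take $g=(1-N^{-1})\,p_{\theta/\sqrt N}+N^{-1}\nu$. This moves $p_{\theta/\sqrt N}$ by at most $2/N$, both in $L^1$ and in squared Hellinger distance. So (A) holds with the same $s$, and the limit in \eqref{eq:main} is unchanged. For $\alpha<1$, however, some $Y_j$ falls in $\{p_0=0\}$ with probability bounded away from $0$, so the alternative is not contiguous to the null.
\end{example*}

\section*{Conclusion}

The local limit law of a two-sample rank statistic can be derived without any likelihood ratio. A single swap shows that scoring rules which are close in mean square give statistics that are close in probability, under any alternative at Hellinger distance $O(N^{-1/2})$. What remains is a sum of bounded independent terms, and the Pitman shift is simply its limiting mean. The definition of the ranks enters only through their consistency, so one proof serves for univariate, multivariate and adaptive tests alike. The $K$-sample and finite-sample spacing results of \cite{EP22} are separate statements, which we have not treated.

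\end{document}
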